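# The Exact Rate of Distributed Linear Discriminant Analysis When the Local Covariance Matrices Are Singular

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $n$ observations of dimension $p$ from two normal classes are divided among $k$ machines, and that $kp/n\to c$. Distributed versions of linear discriminant analysis (LDA) that average local precision matrices require $c<1$. We determine what can be achieved when $c>1$. Over all $T$-round protocols with subquadratic messages, the minimax excess classification error is $(p/n)^{\min\{1,T\alpha\}+o(1)}$, provided that $k$ grows more slowly than any power of $p$. The exponent $\alpha\in(0,1)$ is a harmonic measure in a slit disk, given explicitly in terms of $c$ and the condition number of the covariance matrix. Hence one round always attains the Bayes accuracy in the limit, but never at the centralized rate. That rate is attained when $T>1/\alpha$ and is out of reach when $T<1/\alpha$. The lower bound allows arbitrary messages and nonlinear classifiers.

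*Key words and phrases:* Communication rounds, deterministic equivalent, distributed learning, harmonic measure, linear discriminant analysis, minimax rate.

## 1. Introduction

When a sample is spread over many machines, a statistical procedure is judged both by its accuracy and by how often, and how much, the machines must communicate. If each machine has more observations than parameters, local estimators can be averaged, and the resulting loss is well understood (Rosenblatt and Nadler, 2016; Dobriban and Sheng, 2021). With fewer observations per machine, one usually assumes sparsity or introduces a ridge penalty (Dobriban and Sheng, 2020).

For linear discriminant analysis (LDA), Tian and Gu (2017) treated the sparse case. Li and Zhao (2022) dropped sparsity and asked whether the centralized accuracy can be reached without sending $p\times p$ matrices. Assuming bounded eigenvalues and $p/n\to0$, they proved that a one-shot estimator does so when $kp/n\to0$. With equal priors, their two-round estimator does so when $kp/n\to c<1$. Both estimators invert the local covariance matrices, so neither is defined when $c>1$. This leaves open whether $c=1$ is a real barrier, and what an additional round is worth.

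We answer both questions. Let the spectrum of the covariance matrix lie in $[1/\kappa,1]$, and let $c>1$. Start a planar Brownian motion at the origin, and let $\alpha$ be the probability that it reaches the circle $|z-1|=\sqrt c$ before the segment $[1/\kappa,1]$. We prove that the best excess error achievable in $T$ rounds is
$$(p/n)^{\min\{1,\,T\alpha\}+o(1)} .$$
Each round therefore adds exactly $\alpha$ to the exponent, until the centralized rate is reached.

The closest earlier lower bounds are of two kinds. Zhang et al. (2013) and Braverman et al. (2016) allow arbitrary messages, but their bounds for normal means and regression reduce to the centralized rate once each machine may send a $p$-vector. Arjevani and Shamir (2015) bound the number of rounds for adversarial local objectives and, beyond one round, only for algorithms that obey a span restriction. On the constructive side, Kong and Valiant (2018) combined unbiased estimates of covariance polynomials with polynomial approximation of $1/z$. Related U-statistics underlie higher-order debiasing (Robins et al., 2008), for which Chang and Kuchibhotla (2026) require the sample size to exceed the dimension by logarithmic factors. To our knowledge, the minimax exponent for $c>1$ has not been determined in the literature, even for one round.

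Several ideas in our proofs have known origins. Spiked priors were used for query lower bounds by Simchowitz, El Alaoui, and Recht (2018). The score of a message is written as a conditional expectation, as in Barnes, Han, and Özgür (2020). Our matrix recursion is a state evolution of the kind associated with expectation propagation (Minka, 2001; Rangan, Schniter, and Fletcher, 2019). Linear programming duality and complex analysis were combined to obtain minimax exponents by Polyanskiy, Suresh, and Wu (2017). The main new step is to show that the recursion bounds every protocol with subquadratic messages. The second is a way of dividing a polynomial among the rounds that matches this bound.

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. For a polynomial $f$, let $\|f\|_R=\max_{|z-1|\le R}|f(z)|$. Limits are taken as $p\to\infty$, and inequalities are asserted for all large $p$. The letter $C$ denotes positive constants that do not depend on $p$ or $k$.

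## 2. Communication-Efficient Distributed LDA

### 2.1 The Bayes rule and distributed protocols

The classes are $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, with fixed known priors $\pi_1,\pi_2\in(0,1)$. Put
$$\mu_a=(\mu_1+\mu_2)/2,\qquad \mu_d=\mu_1-\mu_2,\qquad \beta=\Sigma^{-1}\mu_d,\qquad \delta^2=\mu_d^\top\beta .$$
The Bayes rule assigns a new observation $H$ to class 1 when $(H-\mu_a)^\top\beta>\log(\pi_2/\pi_1)$. Its accuracy is
$$A(\delta)=\pi_1\Phi\Big(\frac\delta2-\frac{\log(\pi_2/\pi_1)}{\delta}\Big)+\pi_2\Phi\Big(\frac\delta2+\frac{\log(\pi_2/\pi_1)}{\delta}\Big).$$
The derivative $A'$ is positive, continuous and bounded on $(0,\infty)$. Centralized LDA falls short of $A(\delta)$ by an amount of order $p/n$.

Each machine holds $m=n/k$ independent observations, of which $m_j$ come from class $j$. In each round of a *$(T,B)$-protocol*, the machines simultaneously send $B$ bits each to the hub. A message may be any measurable function of the sender's data, shared randomness, and all messages from earlier rounds. In particular, broadcasts by the hub are free. After $T$ rounds, the hub outputs an arbitrary classifier, whose accuracy on a new observation is denoted by $\hat A$. The minimax excess error is
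$$\mathcal E_T=\inf_{(T,B)\text{-protocols}}\ \sup_{(\mu_1,\mu_2,\Sigma)}E\{A(\delta)-\hat A\},$$
where the supremum is over the parameters in condition (C1) below.

### 2.2 Distributed LDA by averaging polynomials

An orthogonal transformation within each class gives each machine $m'=m-2$ independent vectors $z_i\sim N_p(0,\Sigma)$. They are independent of its sample versions $\hat\mu_a^{(l)}$ and $\hat\mu_d^{(l)}$ of $\mu_a$ and $\mu_d$. For $f(z)=\sum_sf_s(z-1)^s$, machine $l$ forms
$$\widehat{f}^{\,(l)}=\sum_sf_sU_s,\qquad U_s=\frac{(m'-s)!}{m'!}\sum_{i_1,\dots,i_s\text{ distinct}}(z_{i_1}z_{i_1}^\top-I)\cdots(z_{i_s}z_{i_s}^\top-I). \tag{2.1}$$
This is an unbiased estimator of $f(\Sigma)$.

Fix a number $g>1$ and a real polynomial $q$ with $q(0)=1$, both to be chosen in Proposition 1. Let $f(z)=\{1-q(z)^T\}/z$ and $N=\lfloor\log k/(2\log g)\rfloor$. Then
$$\beta=\sum_{j=0}^Nq(\Sigma)^{Tj}f(\Sigma)\mu_d+q(\Sigma)^{T(N+1)}\beta. \tag{2.2}$$
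We estimate the terms of the sum in parallel, dividing each power $q^{Tj}$ equally among the rounds.

**Algorithm 1** ($T$-round distributed LDA)

1. Form $T$ disjoint groups of $\lfloor k/T\rfloor$ machines.
2. In round 1, each machine $l$ of group 1 sends $\hat\mu_a^{(l)}$ and $\widehat{q^jf}^{\,(l)}\hat\mu_d^{(l)}$, for $0\le j\le N$. The hub computes their averages $\hat\mu_a$ and $w_{j,1}$.
3. In round $r=2,\dots,T$, the hub broadcasts the vectors $w_{j,r-1}$. Each machine $l$ of group $r$ returns $\widehat{q^j}^{\,(l)}w_{j,r-1}$, and the hub computes their averages $w_{j,r}$.
4. Set $\hat\beta=\sum_{j=0}^Nw_{j,T}$. Assign $H$ to class 1 when $(H-\hat\mu_a)^\top\hat\beta>\log(\pi_2/\pi_1)$.

Before sending a vector, a machine rounds its coordinates to multiples of $1/(kp)$, and replaces it by zero if its norm exceeds $k^2$. A message thus has $O\{p\log k\log(kp)\}$ bits.

## 3. Theoretical Properties

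### 3.1 The exponent and a deterministic equivalent for protocols

The number of rounds $T$ is fixed, and we impose the following conditions.

(C1) The eigenvalues of $\Sigma$ lie in $[1/\kappa,1]$, $\delta_0\le\delta\le\delta_1$, and $\|\mu_a\|\le\delta_1$, where $\kappa>1$ and $0<\delta_0<\delta_1$ are constants.

(C2) $k\to\infty$, $kp/n\to c\in(1,\infty)$, and $m_j/m\to\pi_j$.

(C3) $\log k=o(\log p)$, and $p\log^2p\le B\le p^{2-\epsilon}$ for a constant $\epsilon\in(0,1)$.

The upper eigenvalue bound in (C1) is a choice of scale. Under (C2), $p/n$ has order $1/k$. Condition (C3) permits the transmission of vectors, but not of $p\times p$ matrices.

For $R>1$, let $u$ be the continuous function on the disk $|z-1|\le R$ that equals 0 on $[1/\kappa,1]$, equals 1 on the boundary circle, and is harmonic in between. Define
$$\alpha(R,\kappa)=u(0),\qquad \alpha=\alpha(\sqrt c,\kappa).$$
With $s=(1-1/\kappa)/R$,
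$$\alpha(R,\kappa)=\int_s^{1/R}\frac{dw}{\sqrt{w(w-s)(1-sw)}}\Big/\int_s^{1}\frac{dw}{\sqrt{w(w-s)(1-sw)}}. \tag{3.1}$$
Indeed, $w=(1-z)/R$ maps the domain to the unit disk slit along $[0,s]$. The differential in (3.1) is holomorphic there and purely imaginary along both boundary components. The real part of its primitive is therefore harmonic and constant on each component. In particular, $\alpha(R,\kappa)$ is continuous and lies in $(0,1)$.

The first proposition shows that the disk governs the variance of (2.1), whereas the segment governs the bias.

**Proposition 1.** *Assume (C1) and (C2).*

*(i) For every $R>\sqrt c$, there is a constant $C$ such that $E\|\widehat f^{\,(l)}w\|^2\le C\|f\|_R^2\|w\|^2$, for all vectors $w$ and all polynomials $f$ of degree at most $p^{1/3}$.*

*(ii) For every $\alpha'\in(0,\alpha)$, there are $R>\sqrt c$, $g>1$, and a real polynomial $q$ such that*
$$q(0)=1,\qquad \max_{[1/\kappa,1]}|q|\le g^{-\alpha'},\qquad \|q\|_R\le g^{1-\alpha'}.$$

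For the lower bound, take $J=O(\log k)$ numbers $\lambda_j\in[1/\kappa,1]$ and a vector $b\in\mathbb R^J$ with $\|b\|=O(1)$. Put
$$\Delta=\operatorname{diag}(\lambda_j),\quad \Theta=\Delta-I,\quad D=\Delta^{-1}-I,\quad h=\Delta^{-1}b,\quad \delta_*^2=4b^\top\Delta^{-1}b .$$
Let $V\in\mathbb R^{p\times J}$ have independent $N(0,1/p)$ entries, and consider the prior
$$\Sigma^{-1}=I+VDV^\top,\qquad \mu_1=-\mu_2=\Sigma Vh. \tag{3.2}$$
Let $\rho=m/p$. Let $\nu_\rho$ be the Marchenko–Pastur law associated with $Z^\top Z/p$, where $Z$ is an $m\times p$ standard normal matrix. It has mean $\rho$ and an atom of mass $1-\rho$ at zero. Starting from $\Lambda_0=0$, define the $J\times J$ matrices
$$\begin{aligned}M_r&=I+(k-1)\Lambda_{r-1}+\rho(bb^\top+\Theta),\\ W_r&=\int(M_r+sD)^{-1}d\nu_\rho(s),\\ \Gamma_r&=W_r^{-1}-I,\qquad\Lambda_r=\Gamma_r-(k-1)\Lambda_{r-1}.\end{aligned} \tag{3.3}$$
One may read $\Lambda_r$ as the precision about $V$ that a single machine can convey in $r$ rounds.

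**Proposition 2.** *Assume (C2) and (C3).*

*(i) The recursion is well defined, $\Gamma_r\succeq0$, and $0\preceq\Lambda_r\preceq\rho(bb^\top+\Theta\Gamma_r\Theta)$.*

*(ii) There is an $\eta>0$ such that, under the prior (3.2), every $(T,B)$-protocol satisfies*
$$E\{A(\delta)-\hat A\}\ge A(\delta_*)-A(\bar\delta)-p^{-\eta},\qquad \bar\delta^2=\delta_*^2-4h^\top(\Delta^{-1}+k\Lambda_T)^{-1}h .$$

### 3.2 Relative efficiency and the number of rounds

**Theorem 1.** *Assume (C1)–(C3), and let $0<\alpha'<\alpha$ with $T\alpha'\ne1$. With $q$ and $g$ from Proposition 1, Algorithm 1 is a $(T,B)$-protocol, and*
$$\sup E\{A(\delta)-\hat A\}\le Ck^{-\min\{1,T\alpha'\}}.$$

**Theorem 2.** *Assume (C1)–(C3). For every $\alpha'>\alpha$,*
$$\mathcal E_T\ge C^{-1}k^{-\min\{1,T\alpha'\}}.$$
*Together with Theorem 1, this gives*
$$\mathcal E_T=(p/n)^{\min\{1,T\alpha\}+o(1)}.$$
*Moreover, $\mathcal E_T$ is exactly of order $p/n$ when $T\alpha>1$.*

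We draw three consequences. First, Li and Zhao (2022) measure relative efficiency by the ratio of the distributed to the centralized accuracy. For Algorithm 1, this ratio tends to one for every finite $c>1$, with a single round and with unequal priors. In this sense, $c=1$ is not a barrier.

Second, the rate does deteriorate beyond $c=1$. Since $\alpha<1$, every one-shot protocol is worse than centralized LDA by a power of $k$.

Third, when $1/\alpha$ is not an integer, exactly $\lceil1/\alpha\rceil$ rounds are necessary and sufficient for the centralized rate. By (3.1), $\alpha\to1$ as $c\downarrow1$, and $\alpha$ has order $\kappa^{-1/2}$ as $\kappa\to\infty$ with $c$ fixed. For $c=2$, numerical evaluation of (3.1) gives the following values.

| $\kappa$ | 4 | 10 | 100 |
|---|---|---|---|
| $\alpha$ | 0.63 | 0.44 | 0.15 |
| Rounds needed | 2 | 3 | 7 |

## 4. Discussion

We have found the minimax exponent of distributed LDA for every fixed number of rounds, when the local sample size is a fixed fraction of the dimension.

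The main restriction is the growth of $k$ in (C3). The constant in Theorem 2 does not depend on the sequence $k$, so a subsequence argument extends its lower bound to $k\le p^{\epsilon_0}$, for some $\epsilon_0>0$ depending on $\alpha'$ and the other constants. Some restriction is unavoidable when $T\alpha<1$. Forwarding one observation per class from each machine gives error $O(p/k)$, which beats $k^{-T\alpha}$ when $k$ is a large power of $p$. We have not determined where this transition occurs, nor the $k^{o(1)}$ factor when $T\alpha\le1$. We have also ignored the cost of local computation. Elliptical populations and multi-class problems are natural next cases.

## Supplementary Material

### S1. Proof of Proposition 1

(i) Fix $R_0\in(\sqrt c,R)$. Cauchy's inequality gives $|f_s|\le\|f\|_RR^{-s}$. It therefore suffices to prove
$$(E\|U_sw\|^2)^{1/2}\le CR_0^s\|w\|,\qquad s\le p^{1/3}. \tag{S.1}$$
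Put $x_i=\Sigma^{-1/2}z_i$ and $Y_i=x_ix_i^\top-I$, so that $z_iz_i^\top-I=(\Sigma-I)+\Sigma^{1/2}Y_i\Sigma^{1/2}$. For complex $t$ with $|t|\le1/R_0$, set
$$\Psi=t\Sigma\{I-t(\Sigma-I)\}^{-1},\qquad w_t=\Sigma^{1/2}\{I-t(\Sigma-I)\}^{-1}w .$$
Then $\|w_t\|\le C\|w\|$ and
$$\|\Psi\|\le\max_{0<\lambda\le1}\frac{\lambda}{R_0-1+\lambda}=\frac1{R_0}.$$
Let $K_r$ be the symmetrization of $\Psi Y_r\cdots\Psi Y_1w_t$ over $x_1,\dots,x_r$, and let $\mathcal U_r(t)$ be the U-statistic with kernel $K_r$. Expanding the product in (2.1) shows that $U_sw$ is the coefficient of $t^s$ in $\Sigma^{-1/2}\sum_{r=0}^s\mathcal U_r(t)$. The kernel has mean zero in each argument, so
$$\gamma_r:=E\|\mathcal U_r(t)\|^2=E\|K_r\|^2\Big/\binom{m'}r .$$

We have $K_r=r^{-1}\Psi\sum_{i\le r}Y_iK_{r-1}^{(-i)}$, where the superscript means that $x_i$ is omitted. Expand the squared norm of the sum. Since $EY_i^2=(p+1)I$, each diagonal term has mean $(p+1)E\|K_{r-1}\|^2$.

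For a cross term, condition on $x_3,\dots,x_r$ and write $F(x)=K_{r-1}(x,x_3,\dots,x_r)$. This is a centered polynomial of degree two. Because it is centered, we may replace $Y_i$ by $x_ix_i^\top$, for $i=1,2$. Hence
$$\begin{aligned}|E\langle Y_1F(x_2),Y_2F(x_1)\rangle|&\le E\{|x_1^\top x_2|\,|x_1^\top F(x_2)|\,|x_2^\top F(x_1)|\}\\&\le E\{|x_1^\top x_2|\,|x_1^\top F(x_2)|^2\}\\&\le\sqrt3\,E\{\|x_2\|\,\|F(x_2)\|^2\}\le16\sqrt p\,E\|F\|^2 .\end{aligned}$$
The second line uses symmetry. The third uses the Cauchy–Schwarz inequality and Gaussian hypercontractivity, in the form $(E\|F\|^4)^{1/2}\le9E\|F\|^2$. It follows that
$$\gamma_r\le\frac{p+1+16(r-1)\sqrt p}{R_0^2(m'-r+1)}\,\gamma_{r-1}.$$
The factor tends to $c/R_0^2<1$, uniformly in $r\le p^{1/3}$. Thus $\sum_{r\le s}\gamma_r^{1/2}\le C\|w\|$, and Cauchy's formula on $|t|=1/R_0$ gives (S.1).

(ii) Choose $R'>R>\sqrt c$ with $\alpha(R',\kappa)>\alpha'$, and let $u$ be the function that defines $\alpha(R',\kappa)$. It is subharmonic in $|z-1|<R'$ and harmonic off the segment. The Riesz decomposition (Ransford, 1995, Chap. 3) gives
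$$u(z)=\int\log|z-\lambda|\,d\sigma(\lambda)+\operatorname{Re}\chi(z).$$
Here, $\sigma$ is a positive measure on $[1/\kappa,1]$ with finite mass $\sigma_0>0$, and $\chi$ is holomorphic in the disk. By symmetry, we may take $\chi$ real on the real axis.

Choose points $t_{1},\dots,t_L$ of the segment whose empirical distributions converge weakly to $\sigma/\sigma_0$, and set
$$F_L(z)=e^{L\chi(z)/\sigma_0}\prod_{i\le L}(z-t_i).$$
Then $(\sigma_0/L)\log|F_L(0)|\to u(0)$. If $z_L\to z$ inside the disk, upper semicontinuity of $\log|z-\lambda|$ gives $\limsup(\sigma_0/L)\log|F_L(z_L)|\le u(z)$. Put $g=e^{L/\sigma_0}$. The modulus of $F_L/F_L(0)$ is then at most $g^{-u(0)+o(1)}$ on the segment, and at most $g^{1-u(0)+o(1)}$ on $|z-1|\le R$.

For a large fixed $L$, both required inequalities hold strictly. They remain true when $F_L$ is replaced by a sufficiently long Taylor polynomial about 1. ∎

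### S2. Proof of Theorem 1

Under (C3), messages have $o(p\log^2p)$ bits, and all degrees are $O(\log k)$. We first analyze the algorithm with rounding, but without the truncation at $k^2$. Put $a=g^{-\alpha'}$ and
$$e_{j,r}=\{E\|w_{j,r}-q(\Sigma)^{rj}f(\Sigma)\mu_d\|^2\}^{1/2}.$$
The groups are independent, (2.1) is unbiased, and $E\|\hat\mu_d^{(l)}\|^2\le C$. Proposition 1 therefore gives
$$\begin{aligned}e_{j,1}&\le C(ag)^jk^{-1/2}+k^{-1},\\ e_{j,r}&\le a^je_{j,r-1}+C(ag)^jk^{-1/2}\{a^{(r-1)j}+e_{j,r-1}\}+k^{-1}.\end{aligned}$$
Since $g^j\le\sqrt k$, induction yields $e_{j,r}\le C(a^{rj}g^jk^{-1/2}+k^{-1})$. By (2.2),
$$(E\|\hat\beta-\beta\|^2)^{1/2}\le\frac C{\sqrt k}\sum_{j=0}^Ng^{(1-T\alpha')j}+\frac{C(N+1)}k+Cg^{-T\alpha'(N+1)}\le Ck^{-\min\{1,T\alpha'\}/2}.$$
Also, $E\|\hat\mu_a-\mu_a\|^2\le C/k$. Each of the $O(k\log k)$ transmitted vectors has second moment $O(k)$. By Markov's inequality, truncation changes the output with probability $o(1/k)$.

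It remains to pass to the classification error. Fix the estimates, and let $S$ and $\hat S$ be the true and estimated log-odds at $H$. The excess error is at most $E[\,|S|\,1\{|S|\le|\hat S-S|\}]$. Within either class, joint normality gives $\hat S-S=tS+v$, where $t$ is a constant and $v$ is independent of $S$. Moreover, $t^2+Ev^2\le CE(\hat S-S)^2$.

If $|t|\le1/2$, the event above implies $|S|\le2|v|$. The density of $S$ is bounded, so the class contributes at most $CEv^2$. If $|t|>1/2$, we bound the excess error by $1\le4t^2$. Using once more that the excess error is at most one, we obtain
$$A(\delta)-\hat A\le C(\|\hat\beta-\beta\|^2+\|\hat\mu_a-\mu_a\|^2).$$
Taking expectations completes the proof. ∎

### S3. Proof of Proposition 2

**Part (i).** Suppose that $\Lambda_{r-1}\succeq0$, and drop the index $r$. Then $M\succeq I+\rho\Theta\succeq(1-\rho)I$. For $t\ge0$, the Marchenko–Pastur equation states that $w=\int(1+st)^{-1}d\nu_\rho(s)$ satisfies $1/w=1+\rho t/(1+wt)$. Applying it to $M^{-1/2}DM^{-1/2}$ gives
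$$W^{-1}=M+\rho D(I+WD)^{-1}. \tag{S.2}$$
If $M$ is replaced by $I+\rho\Theta$, then $W$ is diagonal, and (S.2) reads
$$1=w_j(1+\rho\Theta_{jj})+\frac{\rho w_jD_{jj}}{1+w_jD_{jj}}.$$
The right side increases in $w_j>0$ and equals one at $w_j=1$. Since inversion reverses the matrix order, the actual $W$ satisfies $W\preceq I$, that is, $\Gamma\succeq0$.

Now use $D=-\Theta\Delta^{-1}$ and $I-W=(I+\Gamma)^{-1}\Gamma$ in (S.2). This gives
$$\Lambda_r=\rho\{bb^\top+\Theta+D(I+WD)^{-1}\}=\rho\{bb^\top+\Theta(I+\Gamma\Delta)^{-1}\Gamma\Theta\}.$$
Finally, $(I+\Gamma\Delta)^{-1}\Gamma=\Gamma^{1/2}(I+\Gamma^{1/2}\Delta\Gamma^{1/2})^{-1}\Gamma^{1/2}$ lies between 0 and $\Gamma$.

**Part (ii).** We use two published facts.

The first concerns a normal law $\gamma$ with precision matrix at least $\tau I$. For a law $\nu$ with finite second moments, let $\mathcal W$ denote the quadratic Wasserstein distance, and put $\mathcal I(\nu|\gamma)=E_\nu\|\nabla\log(d\nu/d\gamma)\|^2$. Then
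$$\mathcal W^2(\nu,\gamma)\le\frac2\tau\mathrm{KL}(\nu|\gamma)\le\frac{\mathcal I(\nu|\gamma)}{\tau^2},\qquad \mathrm{KL}(\nu|\gamma)\le\mathcal W(\nu,\gamma)\,\mathcal I(\nu|\gamma)^{1/2}. \tag{S.3}$$
These are the inequalities of Talagrand (1996), Gross (1975), and Otto and Villani (2000), respectively.

The second is that, for $\rho$ bounded away from 0 and 1, the expected spectral distribution of $Z^\top Z/p$ is within $O(p^{-1/4})$ of $\nu_\rho$ in Kolmogorov distance (Bai, 1993).

Call a quantity *tame* if it is at most $p^{o(1)}$, and *negligible* if it is $O(p^{-\eta})$ for some $\eta>0$. Write $U\approx U'$ when $E\|U-U'\|_F^2$ is negligible. By (C3), $k^{O(1)}$, $e^{O(J)}$, and the norms of the matrices in (3.3) are tame.

The data matrices below have norm $O(\sqrt p)$ outside an event of probability $e^{-p/C}$. The variables that they multiply have polynomially bounded fourth moments, so this event is always harmless. All bounds are uniform over protocols. Since we bound a Bayes risk, we may assume that the protocol is deterministic.

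*Step 1: Scores.* Change the signs of the class 2 observations. Machine $l$ then holds an $m\times p$ matrix $X_l$ whose rows, given $V$, are independent $N_p(\mu_1,\Sigma)$. We have $\mu_1=Vb_V$ and $\Sigma=I+V\Theta_VV^\top$, where
$$b_V=(I+DV^\top V)^{-1}h,\qquad\Theta_V=-(I+DV^\top V)^{-1}D .$$
The score of one row $x$ with respect to $V$ is $xh^\top-xx^\top VD$ minus its mean, and that mean is $V(b_Vb_V^\top+\Theta_V)$. Let $\zeta_l$ be the score of $X_l$ divided by $p$. Since $V^\top V\approx I$,
$$\zeta_l\approx p^{-1}X_l^\top\mathbf 1h^\top-p^{-1}X_l^\top X_lVD-\rho V(bb^\top+\Theta), \tag{S.4}$$
and $E\|\zeta_l\|_F^2$ is tame.

We will append $O(Jp\log p)$ bits to each message, which can only help the hub. Let $\Pi_r$ be the enlarged transcript after $r$ rounds. Its entropy is at most $p^{2-\epsilon+o(1)}$.

The set of data that produce a given value of $\Pi_r$ is a product $\mathcal X_1\times\dots\times\mathcal X_k$. The factor $\mathcal X_l$ is determined by $\mathcal F_{l,r}$, which denotes $\Pi_{r-1}$ together with the $r$th message of machine $l$. The likelihood of the transcript is thus $\prod_lP_V(\mathcal X_l)$, with smooth positive factors, and
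$$G_{l,r}:=p^{-1}\nabla_V\log P_V(\mathcal X_l)=E(\zeta_l\mid V,\mathcal F_{l,r}).$$
We prove by induction that
$$G_{l,r}\approx Y_{l,r}-V\Lambda_r, \tag{S.5}$$
where $Y_{l,r}$ is a function of $\Pi_r$ with norm at most $p^{O(1)}$. For $r=0$, take $Y_{l,0}=0$.

Assume (S.5) for $r-1$. Fix $l$, and write $X=X_l$, $\mathcal F=\mathcal F_{l,r}$, $M=M_r$, $W=W_r$, and $Y_-=\sum_{l'\ne l}Y_{l',r-1}$.

*Step 2: The posterior of one machine is nearly normal.* Define a self-adjoint operator on $\mathbb R^{p\times J}$, and a matrix, by
$$\mathcal M_XU=UM+p^{-1}X^\top XUD,\qquad \bar V=\mathcal M_X^{-1}(p^{-1}X^\top\mathbf 1h^\top+Y_-).$$
Note that $\mathcal M_X\succeq(1-\rho)I$. By (S.4) and the induction hypothesis, the gradient of the log posterior density of $V$ given $(X,\Pi_{r-1})$, divided by $p$, is
$$-V+\zeta_l+\sum_{l'\ne l}G_{l',r-1}\approx-\mathcal M_X(V-\bar V). \tag{S.6}$$
Apply (S.3) conditionally, with the normal law of mean $\bar V$ and precision $p\mathcal M_X$. On an enlarged probability space, we obtain
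$$V-\bar V\approx\mathcal M_X^{-1/2}\xi, \tag{S.7}$$
where $\xi$ has independent $N(0,1/p)$ entries and is independent of $(X,\Pi_{r-1})$.

Machine $l$ appends to its $r$th message the matrix $\hat V$ obtained by clipping the entries of $\bar V$ to $[-p,p]$ and rounding them to multiples of $1/p$. By (S.7), $\hat V\approx\bar V$. Define
$$\varrho=\mathcal M_X(V-\bar V)-(V-\bar V)W^{-1}.$$
Rearranging (S.6) with the help of (3.3) gives
$$\zeta_l\approx\hat VW^{-1}-Y_--V\Lambda_r-\varrho .$$
Hence (S.5) holds with $Y_{l,r}=\hat VW^{-1}-Y_-$, once we show that
$$E(\varrho\mid V,\mathcal F)\approx0. \tag{S.8}$$

*Step 3: Short messages leave the fluctuations isotropic.* Let $\gamma_0$ be the standard normal law on $m\times p$ matrices. The mutual information between $X$ and $\mathcal F$ is at most the entropy of $\mathcal F$. By convexity, $\mathrm{KL}\{\mathrm{law}(X)|\gamma_0\}\le p^{1+o(1)}$. Therefore
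$$E\,\mathrm{KL}\{\mathrm{law}(X\mid\mathcal F)\,|\,\gamma_0\}\le p^{2-\epsilon+o(1)}.$$
By (S.3), we can construct $Z\sim\gamma_0$ from $(X,\mathcal F)$ and fresh randomness so that $Z$ is independent of $\mathcal F$ and $E\|X-Z\|_F^2\le p^{2-\epsilon+o(1)}$. Then $\xi$, $Z$ and $\mathcal F$ are mutually independent.

The functions $t^{\pm1/2}$ are Lipschitz on $[1-\rho,\infty)$, and so act as Lipschitz maps on self-adjoint operators in the Frobenius norm. Averaging over $\xi$ gives
$$E_\xi\|(\mathcal M_X^{\pm1/2}-\mathcal M_Z^{\pm1/2})\xi\|_F^2\le CJp^{-3}(\|X\|+\|Z\|)^2\|X-Z\|_F^2 ,$$
whose expectation is negligible. With (S.7), this yields
$$(V-\hat V,\ \varrho)\approx\Xi:=\big(\mathcal M_Z^{-1/2}\xi,\ \ \mathcal M_Z^{1/2}\xi-(\mathcal M_Z^{-1/2}\xi)W^{-1}\big). \tag{S.9}$$
The $p\times2J$ matrix $\Xi$ is independent of $\mathcal F$.

Let $s_i$ be the eigenvalues of $Z^\top Z/p$, and put $N_i=M+s_iD$. Given $Z$, the rows of $\Xi$ in the corresponding eigenbasis are independent centered normal vectors, with covariance matrices
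$$\frac1p\begin{pmatrix}N_i^{-1}&I-N_i^{-1}W^{-1}\\ I-W^{-1}N_i^{-1}&N_i-2W^{-1}+W^{-1}N_i^{-1}W^{-1}\end{pmatrix}.$$
We have $p^{-1}\sum_is_i\approx\rho$ and $p^{-1}\sum_iN_i^{-1}\approx W$. In the latter relation, Bai's bound controls the mean, and the Gaussian Poincaré inequality controls the variance. The off-diagonal blocks therefore cancel, and
$$\Xi^\top\Xi\approx\operatorname{diag}(W,W'),\qquad W'=M+\rho D-W^{-1}\succeq0 .$$

The law of $\Xi$ is invariant under left multiplication by orthogonal matrices. Thus $\Xi$ is distributed as a uniform orthonormal $2J$-frame multiplied by an independent copy of $(\Xi^\top\Xi)^{1/2}$. Such a frame can be written as $\xi'(\xi'^\top\xi')^{-1/2}\approx\xi'$, where $\xi'$ has independent $N(0,1/p)$ entries. Consequently, the law of $\Xi$ is at negligible Wasserstein distance from the law with independent $N\{0,\operatorname{diag}(W,W')/p\}$ rows.

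*Step 4: From Wasserstein distance to conditional expectation.* Let $\omega\in\mathbb R^{p\times J}$ have independent $N(0,1/p)$ entries, independently of everything else. Let $\nu_{\mathcal F}$ be the law of $(V-\hat V,\varrho+\omega)$ given $\mathcal F$, and let $\gamma$ have independent $N\{0,\operatorname{diag}(W,W'+I)/p\}$ rows. By Step 3, $E\,\mathcal W^2(\nu_{\mathcal F},\gamma)$ is negligible.

Given $(X,\Pi_{r-1})$, the matrix $\varrho$ is an affine function of $V$. The conditional log density of $(V-\hat V,\varrho+\omega)$ then has gradient
$$p\Big(-V+\zeta_l+\sum_{l'\ne l}G_{l',r-1}+\mathcal M_X\omega-\omega W^{-1},\ \ -\omega\Big),$$
whose second moment is at most $p^{2+o(1)}$. The gradient of the log density of the mixture $\nu_{\mathcal F}$ is a conditional expectation of this gradient, so it obeys the same bound. So does the gradient of the log density of $\gamma$, evaluated at $(V-\hat V,\varrho+\omega)$. Hence $E\,\mathcal I(\nu_{\mathcal F}|\gamma)\le p^{2+o(1)}$.

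By the last inequality of (S.3) and the Cauchy–Schwarz inequality, $p^{-1}E\,\mathrm{KL}(\nu_{\mathcal F}|\gamma)$ is negligible. The two blocks are independent under $\gamma$. The chain rule and the first inequality of (S.3), applied to the second block given the first, now give
$$E\|E(\varrho\mid V,\mathcal F)\|_F^2\le2p^{-1}\|W'+I\|\,E\,\mathrm{KL}(\nu_{\mathcal F}|\gamma).$$
This proves (S.8) and completes the induction.

*Step 5: The predictive distributions.* Put $\Gamma=k\Lambda_T$, $Q=I-(I+\Gamma)^{-1}$, and $V_*=\sum_lY_{l,T}(I+\Gamma)^{-1}$. By (S.5), the normalized posterior score given $\Pi_T$ is $\approx-(V-V_*)(I+\Gamma)$. As in Step 2,
$$V\approx V_*+\xi(I+\Gamma)^{-1/2},$$
with $\xi$ now independent of $\Pi_T$. Let $V'$ be a conditionally independent copy of $V$ given $\Pi_T$. Since $V^\top V\approx I$, each of
$$V_*^\top V_*,\qquad V^\top V_*,\qquad V^\top V' \tag{S.10}$$
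differs from $Q$ by a matrix of negligible expected norm.

Call $U\in\mathbb R^{p\times J}$ *regular* if $\|U\|^2\le1+1/\kappa$. The matrices $V$ and $V_*$ are regular except with negligible probability. For regular $U$, let $f_U$ be the density of $N_p(Ub,I+U\Theta U^\top)$, and let $\phi$ be the standard normal density on $\mathbb R^p$. For regular $U$ and $U'$, we have $\int f_Uf_{U'}/\phi=\mathcal H(U^\top U')$, where
$$\mathcal H(P)=\det(I-\tilde\Theta\tilde P)^{-1/2}\exp\{\tfrac12\tilde b^\top\tilde P(I-\tilde\Theta\tilde P)^{-1}\tilde b\},$$
$$\tilde P=\begin{pmatrix}0&P\\P^\top&0\end{pmatrix},\qquad\tilde\Theta=\operatorname{diag}(\Theta,\Theta),\qquad\tilde b=\binom bb .$$
To verify this, first replace $\Theta$ by a small positive definite matrix. Both sides then equal $E\exp(v^\top U^\top U'v')$, for independent $v,v'\sim N_J(b,\Theta)$. Both sides are real analytic on $\|\Theta\|<(1+1/\kappa)^{-1}$, and this region contains our $\Theta$.

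On $\|P\|\le1+1/\kappa$, the function $\mathcal H$ and its Lipschitz constant are at most $e^{O(J)}$, which is tame. Let $\bar f=E(f_V1\{V\text{ regular}\}\mid\Pi_T)$. Expanding the square and using (S.10), we find that
$$E\Big[1\{V_*\text{ regular}\}\int(\bar f-f_{V_*})^2/\phi\Big]$$
is negligible. The integral dominates the squared $L^1$ distance between $\bar f$ and $f_{V_*}$. In addition, $b_V\approx b$ and $\Theta_V\approx\Theta$, so the true class 1 density is at negligible expected $L^1$ distance from $f_V$.

Thus, up to negligible error, the two class densities given $\Pi_T$ are $f_{V_*}$ and its reflection through the origin. These are normal densities with a common covariance matrix. By (S.10), their squared Mahalanobis distance is, up to negligible error,
$$4b^\top(I+Q\Theta)^{-1}Qb=4b^\top(I+\Gamma\Delta)^{-1}\Gamma b=\delta_*^2-4h^\top(\Delta^{-1}+\Gamma)^{-1}h=\bar\delta^2 .$$
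No classifier based on $\Pi_T$ can therefore have expected accuracy above $A(\bar\delta)$ by more than a negligible amount. Since $EA(\delta)-A(\delta_*)$ is negligible, part (ii) follows. ∎

### S4. Proof of Theorem 2

Choose $1<R_1<R<\sqrt c$ and $1<\kappa'<\kappa$ such that $\alpha''=\alpha(R_1,\kappa')\le\alpha'$. Put $\varepsilon=k^{-T/2}$ and $L=\lceil\log(1/\varepsilon)/\log R_1\rceil$.

*Step 1: A signed measure with small moments.* Consider signed measures $\sigma$ on $[1/\kappa',1]$ with total variation at most one that satisfy
$$\Big|\int(\lambda-1)^sd\sigma(\lambda)\Big|\le\varepsilon R_1^s,\qquad s\ge0. \tag{S.11}$$
The constraints with $s\ge L$ hold automatically. By the minimax theorem, the maximum of $\int\lambda^{-1}d\sigma$ over these measures equals the infimum of
$$v(f)=\max_{[1/\kappa',1]}|\lambda^{-1}-f(\lambda)|+\varepsilon\sum_{s<L}|f_s|R_1^s$$
over real polynomials $f(z)=\sum_{s<L}f_s(z-1)^s$.

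Note that $v(f)\ge|1-f_0|+\varepsilon|f_0|\ge\varepsilon$. The polynomial $1-zf(z)$ equals one at zero. Its modulus is at most $v(f)$ on the segment, and at most $(2+R_1)v(f)/\varepsilon$ on $|z-1|=R_1$. The maximum principle for the subharmonic function $\log|1-zf(z)|$ gives
$$1\le v(f)^{1-\alpha''}\{(2+R_1)v(f)/\varepsilon\}^{\alpha''}.$$
Hence some $\sigma$ satisfying (S.11) has
$$\int\lambda^{-1}d\sigma\ge C^{-1}\varepsilon^{\alpha''}. \tag{S.12}$$
By Carathéodory's theorem in $\mathbb R^{L+1}$, we may take $\sigma$ to consist of masses $\sigma_j$ at $J\le L+2=O(\log k)$ points $\lambda_j$, possibly repeated, with $\sum_j|\sigma_j|=1$.

*Step 2: The prior.* Use these $\lambda_j$ in (3.2), with $b_j=t|\sigma_j|^{1/2}$. Choose $t>0$ so that $\delta_*=(\delta_0+\delta_1)/2$. Then $t$ is bounded away from zero and infinity. Because $\kappa'<\kappa$, the prior satisfies (C1) except with negligible probability. Proposition 2(ii) and the properties of $A'$ give, for some $\eta>0$,
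$$\mathcal E_T\ge C^{-1}h^\top(\Delta^{-1}+k\Lambda_T)^{-1}h-p^{-\eta}. \tag{S.13}$$

*Step 3: Growth of the precision.* Let
$$\mathcal K=\sum_{s\ge0}R^{-2s}\Theta^sbb^\top\Theta^s,$$
so that $bb^\top\preceq\mathcal K$ and $\Theta\mathcal K\Theta\preceq R^2\mathcal K$. By Proposition 2(i),
$$\Gamma_r\preceq(k-1)\Lambda_{r-1}+\rho bb^\top+\rho\Theta\Gamma_r\Theta .$$
If $\Lambda_{r-1}\preceq x\mathcal K$, iterating this inequality gives
$$\Lambda_r\preceq\Gamma_r\preceq\frac{(k-1)x+1}{1-\rho R^2}\,\mathcal K .$$
Since $\rho R^2\to R^2/c<1$, we conclude that $k\Lambda_T\preceq Ck^T\mathcal K$.

Let $a_j=\operatorname{sign}(\sigma_j)|\sigma_j|^{1/2}$, so that $\|a\|=1$. By (S.11), $a^\top\mathcal Ka\le C\varepsilon^2=Ck^{-T}$. By (S.12), $a^\top h\ge C^{-1}\varepsilon^{\alpha''}$. The Cauchy–Schwarz inequality now yields
$$h^\top(\Delta^{-1}+k\Lambda_T)^{-1}h\ge\frac{(a^\top h)^2}{a^\top(\Delta^{-1}+k\Lambda_T)a}\ge C^{-1}k^{-T\alpha''}.$$
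Under (C3), $p^{-\eta}$ is smaller than every fixed power of $1/k$. Hence (S.13) gives $\mathcal E_T\ge C^{-1}k^{-T\alpha'}$.

Finally, take instead $J=1$, $\lambda_1=1$, and $b=\delta_*/2$. Then $\Theta=0$ and $\Lambda_T\le\rho b^2$, so (S.13) gives $\mathcal E_T\ge C^{-1}k^{-1}$. This proves the lower bound. The remaining assertions follow by letting $\alpha'\to\alpha$ in the two theorems, and by choosing $\alpha'\in(1/T,\alpha)$ in Theorem 1 when $T\alpha>1$. ∎
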